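# The Minimax Retention Cost of Anchored Selection-Conditioned Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that abstains on uncertain queries can keep its marginal selection-conditioned error rate (SCER) at or below $\alpha$ if one threshold, the anchor, is known to have linear risk at most $-\eta$. Recent anchored rules can lose a constant fraction of the answers that a safe threshold would retain, however large the calibration sample is. We determine how much of this loss is necessary. For $n$ i.i.d. calibration points, we measure regret in expected retention against the best safe threshold on a grid that divides the scores beyond the anchor into $L$ cells of comparable mass. For $0<\eta\le\alpha(1-\alpha)/2$, the minimax regret over all valid rules, including randomized ones, is

$$\min\Bigl\{1,\ \frac{1}{\eta\sqrt{n\log(e+n\eta^2/L^2)}}\Bigr\}$$

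up to factors depending only on $\alpha$. For fixed $\eta<\alpha(1-\alpha)$ and $L=o(\sqrt n)$, we also find the exact leading constant. With a fixed margin and grid, the rate is $(n\log n)^{-1/2}$, which is smaller than the sampling error of the risk. It becomes $n^{-1/2}$, again with an exact constant, if validity is required under exchangeability. The logarithmic gain also disappears when the comparison includes all real thresholds.

## 1 Introduction

Language models give some wrong answers, and an uncertainty score can be used to withhold the most doubtful ones. A calibration rule for such a system must control the error rate among the answers it releases. Subject to that constraint, it should release as many as possible.

Wang et al. (2026a) address the first requirement with Stability-Compensated Linear Expectation Control (SC-LEC). They start from an anchor with negative linear risk and use this reserve to pay for a search over a window of larger thresholds. Their certificates, SC-S and SC-D, give finite-sample marginal SCER control. They report conservative behavior at small margins, and lower retention than Learn then Test in most configurations. Their analysis leaves open how much retention any rule with the same guarantee must give up.

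We answer this question with matching lower and upper bounds. Write $\sigma^2=\alpha(1-\alpha)$ and $\Gamma=1/\eta-1/\alpha$. The table gives the asymptotic worst-case regret for a fixed margin $\eta<\sigma^2$ and a fixed grid with cells of comparable mass.

| Rule or guarantee | Regret against the best safe grid threshold |
|---|---|
| SC-S or SC-D at margin $\eta$ | at least $1-\eta/\sigma^2$ |
| Best rule valid under exchangeability | $\sim\sigma\Gamma/\sqrt{2\pi n}$ |
| Best rule valid under i.i.d. sampling | $\sim\sigma\Gamma/(e\sqrt{n\log n})$ |

Our first contribution is a finite-sample lower bound for every valid rule, whether or not it uses thresholds. Our second is a rule that attains the bound by returning to the anchor on rare samples. Together they give the minimax rate jointly in $n$, $\eta$ and $L$. We then find the exact constants under two other guarantees: validity under exchangeability, and SC-LEC's guarantee for estimated margins.

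## 2 Related Work

**Selective and Non-Monotonic Calibration.** The trade-off between retention and error goes back to work on selective classification (El-Yaniv and Wiener, 2010). Wang et al. (2026c) express SCER control as a linear constraint. The resulting loss is not monotone, so conformal risk control (Angelopoulos et al., 2024) does not apply directly. Angelopoulos (2026) bounds the excess risk by leave-one-out stability. Prinster et al. (2026) interpolate between a safe and an optimized policy, also with a stability term. Learn then Test certifies the fitted threshold with high probability (Angelopoulos et al., 2025).

**Limits of Calibration.** The closest optimality result is in a revised version of the SC-LEC paper (Wang et al., 2026b). It introduces predictable prefix expansion, which is valid under exchangeability. For one choice of budget, the prefix is proved admissible among deterministic rules that read no labels inside the anchor. That result allows other rules to have higher mean retention. Aldirawi et al. (2026) show that excess risk of order $\sqrt{\log L/n}$ is sharp for the conformal selector on $L$ candidates with general losses. They note that this is not a bound over all rules. Cieślak and Czyżewski (2026) prove minimax bounds for a different task, refuting the claim that a feasible selector exists.

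**Origins of the Techniques.** Paying for uncertain decisions with a strictly safe baseline is familiar from conservative bandits (Wu et al., 2016). Our lower bound is in the spirit of the constrained risk inequality of Brown and Low (1996). We round bounded losses to Bernoulli variables, as Agrawal and Goyal (2012) do. Our exchangeable rule uses a random tolerance, as in the sparse vector technique (Dwork and Roth, 2014), and the leave-one-out argument of Angelopoulos (2026). Vovk (2025) showed that inductive conformal predictors can be strictly improved when only i.i.d. validity is required.

## 3 Method

We state the lower bound, construct a matching rule, and then vary the guarantee. Appendix A contains all proofs.

### 3.1 Problem Setup and Retention Regret

An observation $(U,E)$ consists of a real uncertainty score and an error indicator. Fix $\alpha\in(0,1)$ and put $N=n+1$. The first $n$ observations form the calibration sample $D_n$, and observation $N$ is the test point. A *rule* is any measurable acceptance probability $A(D_n,U_N)\in[0,1]$. Its linear risk and retention are

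$$\mathcal R_n(A)=\mathbb E[(E_N-\alpha)A(D_n,U_N)],\qquad r_n(A)=\mathbb E[A(D_n,U_N)].$$

At positive retention, SCER equals $\alpha+\mathcal R_n/r_n$.

Fix an anchor and a grid $\lambda_0<\lambda_1<\dots<\lambda_L=+\infty$. For a law $P$, let

$$p_j=P(U\le\lambda_j),\qquad \mu_j=\mathbb E_P[(E-\alpha)\mathbf 1\{U\le\lambda_j\}].$$

Candidate $j$ is *safe* if $\mu_j\le0$. Let $\mathcal P_\eta=\{P:\mu_0\le-\eta\}$. A rule is *valid* if $\mathcal R_n(A;P)\le0$ under i.i.d. sampling from every $P\in\mathcal P_\eta$. This is the guarantee of SC-S and SC-D.

The margin forces $p_0\ge\eta/\alpha$, and hence

$$\frac{1-p_0}{\eta}\le\Gamma=\frac1\eta-\frac1\alpha. \tag{1}$$

It also gives $\mu_L\le-\eta+(1-\alpha)(1-p_0)\le(\sigma^2-\eta)/\alpha$. Accepting everything is therefore valid when $\eta\ge\sigma^2$, so only smaller margins are of interest.

Call $P$ *balanced* if, as for an approximate quantile grid,

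$$\frac{1-p_0}{2L}\le p_j-p_{j-1}\le\frac{2(1-p_0)}{L}\qquad(1\le j\le L).$$

Let $\mathcal Q_\eta$ contain the balanced laws in $\mathcal P_\eta$. With $j^\star$ the largest safe index, define

$$\operatorname{Reg}(A;P)=p_{j^\star}-r_n(A;P),\qquad \mathfrak M_n=\inf_{A\text{ valid}}\ \sup_{P\in\mathcal Q_\eta}\operatorname{Reg}(A;P).$$

Balance restricts only the laws at which regret is measured. Regret is signed: a valid rule may sometimes deploy an unsafe candidate, and the extra answers count toward its retention.

### 3.2 A Three-Law Lower Bound

For $0<T\le\sigma^2-\eta$, put

$$K_T=\frac{NT^2}{2(\sigma^2-T)},\qquad \Gamma_T=\frac{1-\eta/\alpha-T}{\eta+T},\qquad \zeta_T=\frac{\sigma^2+T}{\sigma^2-T}.$$

**Theorem 1 (Finite-sample lower bound).** *Let $0<\eta<\sigma^2$ and $\rho>0$. If a valid rule has regret at most $\rho$ on $\mathcal Q_\eta$, then for every $0<T\le\sigma^2-\eta$,*

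$$e\rho\left\{K_T+\log\Bigl(e+\frac{T/\eta+1/L}{\rho}\Bigr)\right\}\ \ge\ \frac{\Gamma_T\,T}{\zeta_T}. \tag{2}$$

The proof uses three laws, under which accepting everything has linear risk $0$, $\mu$ and $T$, with $0<\mu<T$. Small regret limits the rejection rate at the two outer laws. Hölder's inequality then limits it at the middle law, where validity requires rejecting about $\Gamma\mu$. All three laws have continuous scores, so the bound also covers rules that assume distinct scores.

### 3.3 Rare Fallback to the Anchor

For $0<\eta\le\sigma^2$, set

$$w=\frac{\eta}{16L},\qquad v=4\Bigl(w+\frac2{\sqrt n}\Bigr)e^{-nw^2/2}.$$

**A scalar test.** Let $X^\mu$ have the law of $\mathrm{Bin}(n,\alpha+\mu)/n-\alpha$. Let $\chi_\gamma(z)=\mathbf 1\{z>x\}+a\mathbf 1\{z=x\}$, with $a\in[0,1]$, be the one-sided binomial test satisfying $\mathbb E\chi_\gamma(X^0)=\gamma$. Take the smallest $\gamma$ for which $\phi=4w\chi_\gamma$ satisfies

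$$\mathbb E\,\phi(X^\mu)\ge\mu\qquad\text{for all }0\le\mu\le2w. \tag{3}$$

This level exists because power is continuous in $\gamma$ and $\gamma=1/2$ is feasible. Write $\kappa=\mathbb E\phi(X^0)$, so that $\kappa\le2w$.

**The rule.** If $v>\eta/8$, return the anchor. Otherwise proceed as follows.

1. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\alpha)$ and compute
$$X_j=\frac1n\sum_{i=1}^n\bigl(E_i\mathbf 1\{U_i\le\lambda_j\}+\xi_i\mathbf 1\{U_i>\lambda_j\}\bigr)-\alpha\qquad(0\le j\le L).$$
2. Let $f(z)=\phi(z)$ for $z\le w$, and $f(z)=z+5w$ for $z>w$. Let $J$ be the largest maximizer of $8wj-f(X_j)$.
3. Return $\lambda_0$ with probability $q=\min\{1,(f(X_J)+6v)/\eta\}$. Otherwise return $\lambda_J$.

Step 1 gives $X_j$ exactly the law of $X^{\mu_j}$. Step 2 weighs the retention of each candidate against the reserve needed to deploy it. Every output accepts the whole anchor.

**Theorem 2 (Finite-sample validity and regret).** *For all $n,L\ge1$ and $0<\eta\le\sigma^2$, this rule is valid. For every balanced $P$ with $\mu_0\le0$,*

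$$\operatorname{Reg}(A;P)\le\frac{1-p_0}{\eta}(\kappa+30v).$$

*In particular, its regret on $\mathcal Q_\eta$ is at most $\Gamma(\kappa+30v)$.*

When $nw^2$ is large, $v$ is negligible and the scalar test determines the cost.

**Lemma 1 (Cost of the scalar test).** *Fix $\alpha$. Along any sequence with $w\le\sigma^2/16$ and $nw^2\to\infty$,*

$$\kappa\le(1+o(1))\frac{\sigma}{e\sqrt{n\log(nw^2)}}.$$

The constant has a short explanation. A test whose cutoff is $t$ standard errors above zero has power that initially grows like $e^{k\mu}$, where $k=t\sqrt n/\sigma$. The smallest $\kappa$ with $\kappa e^{k\mu}\ge\mu$ for all $\mu$ is $1/(ek)$. A rarer fallback is therefore cheaper on average but must be larger when it occurs. The grid spacing limits its size.

### 3.4 Minimax Rate and Exact Constant

**Theorem 3 (Minimax retention regret).**

*(i) There are positive constants $c_\alpha,C_\alpha$ such that, for all $n,L\ge1$ and $0<\eta\le\sigma^2/2$,*

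$$c_\alpha\psi\le\mathfrak M_n\le C_\alpha\psi,\qquad \psi=\min\Bigl\{1,\frac1{\eta\sqrt{n\log(e+n\eta^2/L^2)}}\Bigr\}.$$

*(ii) For fixed $\alpha$ and $0<\eta<\sigma^2$, and $L=o(\sqrt n)$,*

$$\mathfrak M_n\sim\frac{\sigma\Gamma}{e\sqrt{n\log(n/L^2)}}.$$

In the range of part (i), worst-case regret can vanish if and only if $\eta\sqrt n\to\infty$. Some conservatism at small margins is thus unavoidable for every certificate. The logarithmic gain fades as $L$ approaches $\eta\sqrt n$, and the next result covers the limiting case.

**Proposition 1 (Comparison without a grid).** *Let $0<\eta\le\sigma^2/2$. Replace $p_{j^\star}$ by the supremum of retention over all safe thresholds, or over all mixtures of thresholds with nonpositive average linear risk. In either case, the minimax regret over $\mathcal P_\eta$ is $\min\{1,1/(\eta\sqrt n)\}$, up to factors depending only on $\alpha$.*

### 3.5 Validity under Exchangeability

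Define $\mathfrak M_n^{\rm ex}$ like $\mathfrak M_n$, but require $\mathcal R_n(A)\le0$ under every exchangeable law of the $N$ observations whose one-point marginal lies in $\mathcal P_\eta$. Regret is still measured under i.i.d. sampling.

**Theorem 4 (Exchangeable minimax regret).** *For fixed $\alpha$ and $0<\eta<\sigma^2$, and $L=o(n^{1/4})$,*

$$\mathfrak M_n^{\rm ex}\sim\frac{\sigma\Gamma}{\sqrt{2\pi n}}.$$

On a fixed grid, $\mathfrak M_n^{\rm ex}/\mathfrak M_n\sim e\sqrt{\log n/(2\pi)}$. No stability argument that uses only exchangeability and the margin can therefore certify a rule with the optimal i.i.d. rate.

### 3.6 Estimated Margins

SC-LEC also estimates its margin from upstream data. Let $H$ consist of $m$ further i.i.d. labeled observations and an independent seed. A *pipeline* uses $H$ to choose a rule $A_H$. It is *$\delta$-certified* if

$$\Pr\nolimits_H\{\mathcal R_n(A_H;P)\le0\}\ge1-\delta\quad\text{for every }P.$$

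This is the form of guarantee in Theorem 5 of Wang et al. (2026a). Let $\mathfrak M_n^{\delta,m}$ be the minimax regret of such pipelines on $\mathcal Q_\eta$, with retention also averaged over $H$.

**Theorem 5 (Certified minimax regret).** *Fix $\alpha$, $L$, $\delta\in(0,1)$ and $0<\eta<\sigma^2$. If $m/\log n\to\infty$ and $m=o(n\log n)$, then*

$$\mathfrak M_n^{\delta,m}\sim(1-\delta)\frac{\sigma\Gamma}{e\sqrt{n\log n}}.$$

Throughout this range, more certification labels do not improve the leading term. The factor $1-\delta$ is attained by deliberately spending the permitted failure probability. Without that step, the same pipeline attains the constant of Theorem 3(ii) and does not need to know $\eta$.

## 4 Comparison with Existing Rules

One law separates the optimum from three existing approaches. Let $0<\eta<\sigma^2$. Take a continuous score distribution $F$ with $F(\lambda_0)=\eta/\alpha$ and equal mass in the $L$ cells, and set

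$$E=\mathbf 1\{\eta/\alpha<F(U)\le\eta/\alpha+\alpha\}. \tag{4}$$

This law lies in $\mathcal Q_\eta$. Its overall error rate is $\alpha$, so accepting everything is safe.

**Proposition 2 (Constant regret).** *Under (4):*

*(i) Every design certified by SC-S or SC-D at anchor $\lambda_0$ and margin $\eta$ has regret at least $1-\eta/\sigma^2$.*

*(ii) Predictable prefix expansion from $\lambda_0$ with budget $N\eta$ has regret at least $1-\eta/\sigma^2-o(1)$.*

*(iii) Every rule that abstains or returns one threshold, and returns an unsafe threshold with probability at most $\delta$ on all of $\mathcal P_\eta$, has regret at least $(1-\delta)(1-\eta/\sigma^2)$.*

Part (iii) includes Learn then Test over thresholds. At $\alpha=0.2$ and $\eta=0.08$, close to the worked design of Wang et al. (2026a), part (i) is a loss of half of all queries at every sample size.

## 5 Conclusion

With a fixed margin below $\alpha(1-\alpha)$ and a fixed balanced grid, the minimax retention cost of exact marginal SCER control is of order $(n\log n)^{-1/2}$ under i.i.d. validity and $n^{-1/2}$ under exchangeable validity. Both leading constants are explicit. These are worst-case statements, and they do not rank methods on a particular benchmark. The finite-sample constants of our rule are not tuned: at the sample and grid sizes of the main experiments of Wang et al. (2026a), it returns the anchor. Making rare fallback effective at those sizes remains open.

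## A Proofs

We use two classical results besides the inequalities of Hoeffding and Pinsker.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $n$ i.i.d. real variables has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$.
- **Binomial tails** (Feller, 1968, §VII.6). If $a_n\to\infty$ and $a_n^3/\sqrt n\to0$, then $\Pr(X^0>a_n\sigma/\sqrt n)\sim e^{-a_n^2/2}/(a_n\sqrt{2\pi})$.

### A.1 Hard Laws and the Lower Bound

Let $\nu_{\rm in}$ be a continuous law on $(-\infty,\lambda_0]$. Let $\nu_{\rm out}$ be a continuous law giving mass $1/L$ to each cell. Fix $\beta\in(0,1]$ and define $P_\mu$ by

$$E\sim\mathrm{Bernoulli}(\alpha+\mu),\qquad U\mid\{E=1\}\sim\nu_{\rm out},\qquad U\mid\{E=0\}\sim\beta\nu_{\rm in}+(1-\beta)\nu_{\rm out}.$$

The anchor contains no errors and has margin $\eta_\mu=\alpha\beta(1-\alpha-\mu)$. Given $U>\lambda_0$, the score and the error are independent. Hence $P_\mu$ is balanced, and

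$$p_0=\frac{\eta_\mu}{\alpha},\qquad \mu_j=-\eta_\mu+\frac jL(\mu+\eta_\mu),\qquad \mathbb E[E-\alpha\mid U]\le\frac{\mu+\eta_\mu}{1-\eta_\mu/\alpha}. \tag{5}$$

**Lemma 2.** *Let $0<T\le\sigma^2-\eta$ and $\beta=\eta/(\sigma^2-\alpha T)$. For any rule $A$, let $y(\mu)=1-r_n(A;P_\mu)$ be its rejection rate.*

*(a) For $0\le\mu\le T$, we have $P_\mu\in\mathcal Q_\eta$. If $\mathcal R_n(A;P_\mu)\le0$, then $y(\mu)\ge\Gamma_T\mu$.*

*(b) We have $y(0)=\operatorname{Reg}(A;P_0)$ and $y(T)\le\operatorname{Reg}(A;P_T)+T/\eta+1/L$.*

*(c) For each $B>1$ there is $\mu\in(0,T)$, not depending on $A$, such that*

$$\frac{T}{\zeta_TB}\le\mu\le\frac{\zeta_TT}{B},\qquad y(\mu)\le y(0)^{1-1/B}\bigl(e^{K_T}y(T)\bigr)^{1/B}.$$

*Proof.* (a) We have $\beta\le1$ and $\eta_\mu=\eta+\alpha\beta(T-\mu)\ge\eta$. Also $\mu+\eta_\mu\le\eta+T$ and

$$1-\eta_\mu/\alpha\ \ge\ 1-\eta/\alpha-T\ \ge\ 1-(\eta+T)/\alpha\ \ge\ \alpha. \tag{6}$$

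The last bound in (5) is thus at most $1/\Gamma_T$. Conditioning on $(D_n,U_N)$ gives

$$\mathcal R_n(A;P_\mu)=\mu-\mathbb E[(E_N-\alpha)(1-A)]\ge\mu-y(\mu)/\Gamma_T.$$

(b) By (5), $j^\star=\lfloor L\eta_\mu/(\mu+\eta_\mu)\rfloor$. At $\mu=0$ this is $L$, so $p_{j^\star}=1$. At $\mu=T$, we get $1-p_{j^\star}\le1-j^\star/L\le T/\eta+1/L$.

(c) Put $\theta(\mu)=\operatorname{logit}(\alpha+\mu)-\operatorname{logit}\alpha$ and $\Lambda(\theta)=\log\mathbb E_{P_0}e^{\theta(E-\alpha)}$. Jensen's inequality gives $\Lambda\ge0$. The law of $U$ given $E$ does not depend on $\mu$. Therefore, with $Z=\sum_{i=1}^N(E_i-\alpha)$,

$$e^{N\Lambda(\theta(\mu))}\,y(\mu)=\mathbb E_{P_0}\bigl[(1-A)e^{\theta(\mu)Z}\bigr].$$

Choose $\mu$ with $\theta(\mu)=\theta(T)/B$. Hölder's inequality and $\Lambda\ge0$ yield

$$y(\mu)\le y(0)^{1-1/B}\bigl(e^{N\Lambda(\theta(T))}y(T)\bigr)^{1/B}.$$

For $0\le s\le T$, the quantity $1/\theta'(s)=(\alpha+s)(1-\alpha-s)$ lies in $[\sigma^2-T,\sigma^2+T]$. This gives the two bounds on $\mu$. Since $\Lambda'(\theta(s))=s$, it also gives

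$$N\Lambda(\theta(T))=N\int_0^Ts\,\theta'(s)\,ds\le K_T.\qquad\square$$

*Proof of Theorem 1.* Let $B>1$ be the expression in braces in (2). By Lemma 2(b), $y(0)\le\rho$ and $e^{K_T}y(T)\le\rho e^B$. Part (c) gives a point $\mu\ge T/(\zeta_TB)$ with $y(\mu)\le e\rho$. Part (a) gives $y(\mu)\ge\Gamma_T\mu$. Hence $e\rho B\ge\Gamma_TT/\zeta_T$. $\square$

### A.2 Validity and Regret of Rare Fallback

*Proof of Theorem 2.* If $v>\eta/8$, the rule returns the anchor. It is then valid, with regret at most $1-p_0\le8v(1-p_0)/\eta$. From now on, assume $v\le\eta/8$.

**Uniform deviation.** Let $V=\max_j|X_j-\mu_j|$. Map the scores increasingly into $(0,1)$. After moving points with $E_i=0$ to $2$, the first part of the sum defining $X_j$ is an empirical distribution function. After moving points with $\xi_i=0$ to $-1$, the second part is an empirical survival function. Two applications of DKW give $\Pr(V>x)\le4e^{-nx^2/2}$. Consequently,

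$$\mathbb E[V\mathbf 1\{V>w\}]\le4we^{-nw^2/2}+4\int_w^\infty e^{-nx^2/2}\,dx\le v. \tag{7}$$

**Validity.** Let $P\in\mathcal P_\eta$, and let $k$ be the largest index with $\mu_k\le2w$. This index is not random. We claim that

$$\mu_J^+-f(X_J)\le\mu_k^+-\phi(X_k)+6V\mathbf 1\{V>w\}. \tag{8}$$

Note that $f\ge\phi\ge0$ and $\mu_k^+-\phi(X_k)\ge-4w$.

Suppose $V\le w$. Then $X_k\le3w$, so $f(X_k)\le8w$. No index below $k$ has a larger objective than $k$, and therefore $J\ge k$. If $J=k$, (8) follows from $f\ge\phi$. If $J>k$, then $\mu_J>2w$ and $X_J>w$, so

$$\mu_J^+-f(X_J)=\mu_J-X_J-5w\le-4w.$$

Suppose instead $V>w$. Since $f(z)\ge z^+-w$ for all $z$, the left side of (8) is at most $V+w\le6V-4w$. This proves (8).

Given the calibration sample and the coins $\xi_i$, the linear risk is $(1-q)\mu_J+q\mu_0$. It is at most $\mu_J^+-f(X_J)-6v$ when $q<1$. It is at most $-\eta\le-4w-6v$ when $q=1$. In both cases it is at most

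$$\mu_k^+-\phi(X_k)+6V\mathbf 1\{V>w\}-6v.$$

The variable $X_k$ has the law of $X^{\mu_k}$, so (3) and $\phi\ge0$ give $\mathbb E\phi(X_k)\ge\mu_k^+$. With (7), this proves $\mathcal R_n\le0$.

**Regret.** Let $P$ be balanced with $\mu_0\le0$, and put $G=(1-p_0)/\eta$. The conditional regret is at most

$$p_{j^\star}-p_J+G\{f(X_J)+6v\}. \tag{9}$$

Each cell has mass between $8wG$ and $32wG$. The choice of $J$ gives

$$8w(j^\star-J)+f(X_J)\le f(X_{j^\star}). \tag{10}$$

Thus (9) is at most $G\{f(X_{j^\star})+6v\}$ if $J\ge j^\star$, and at most $G\{4f(X_{j^\star})+6v\}$ otherwise.

If $X_{j^\star}\le w$, then $f(X_{j^\star})=\phi(X_{j^\star})<8w$, and (10) forces $J\ge j^\star$. If $X_{j^\star}>w$, then $V\ge X_{j^\star}>w$ and $f(X_{j^\star})\le6V$. In all cases (9) is at most

$$G\bigl\{\phi(X_{j^\star})+24V\mathbf 1\{V>w\}+6v\bigr\}.$$

Since $\phi$ is nondecreasing and $\mu_{j^\star}\le0$, we have $\mathbb E\phi(X_{j^\star})\le\kappa$. Now apply (7), and then (1) for the last assertion. $\square$

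### A.3 Cost of the Scalar Test

*Proof of Lemma 1.* Fix $\varepsilon\in(0,1)$. Put $t=\sqrt{\log(nw^2)}$ and $\rho=(1+\varepsilon)\sigma/(et\sqrt n)$. It suffices to show that (3) eventually holds at the level

$$\gamma=\frac{\rho}{4w}=\frac{(1+\varepsilon)\sigma}{4et}\,e^{-t^2/2}.$$

We have $t\to\infty$ and $t\le\sqrt{\log n}$. By the binomial tail estimate, $\Pr(X^0>bt\sigma/\sqrt n)/\gamma$ tends to infinity for each fixed $b\in(0,1)$, and to zero for each fixed $b>1$. The cutoff of $\chi_\gamma$ therefore satisfies $x\sim\sigma t/\sqrt n$. Write $\Pi(\mu)=4w\,\mathbb E\chi_\gamma(X^\mu)$, which is nondecreasing in $\mu$.

**Range $0\le\mu\le\varepsilon x$.** The likelihood ratio of $X^\mu$ to $X^0$ is nondecreasing. Its logarithm at $x$ is

$$n\int_0^\mu\frac{x-s}{(\alpha+s)(1-\alpha-s)}\,ds\ \ge\ k\mu,\qquad k=\frac{nx(1-\varepsilon/2)}{\sigma^2+x}.$$

The test vanishes below $x$, so $\Pi(\mu)\ge\rho e^{k\mu}\ge e\rho k\mu$. Since $e\rho k\to(1+\varepsilon)(1-\varepsilon/2)>1$, eventually $\Pi(\mu)\ge\mu$ throughout this range.

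**Range $\varepsilon x\le\mu\le2x$.** Eventually $\Pi(\mu)\ge\Pi(\varepsilon x)\ge\rho e^{\varepsilon t^2/3}$. This eventually exceeds $2x$, because $x/\rho=O(t^2)$.

**Range $2x\le\mu\le2w$.** Chebyshev's inequality gives $\Pr(X^\mu\le x)\le1/(4nx^2)\to0$. Eventually $\Pi(\mu)\ge2w\ge\mu$. $\square$

### A.4 Minimax Rate and Constant

*Proof of Theorem 3.* **Upper bounds.** Put $z=w\sqrt n$. Lemma 1 holds along every admissible sequence, so there is $z_0=z_0(\alpha)\ge e$ such that $\sqrt n\,\kappa\le\sigma/\sqrt{\log z^2}$ whenever $z\ge z_0$. For $z<z_0$, we have $\sqrt n\,\kappa\le2z_0$. Moreover, $\sqrt n\,v=4(z+2)e^{-z^2/2}$ and $n\eta^2/L^2=256z^2$. It follows that

$$\kappa+30v\le\frac{C_\alpha}{\sqrt{n\log(e+n\eta^2/L^2)}}.$$

Theorem 2, $\Gamma\le1/\eta$ and $\operatorname{Reg}\le1$ give the upper bound in (i).

In (ii), $z\to\infty$, $\log z^2\sim\log(n/L^2)$ and $\sqrt n\,v=o(1/\sqrt{\log z})$. Theorem 2 and Lemma 1 give the stated constant.

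**Lower bound in (ii).** Put $t=\sqrt{\log(n/L^2)}\to\infty$ and $T=\sigma t/\sqrt n\to0$. Suppose that, along a subsequence, valid rules have regret at most $\rho=a\sigma\Gamma/(t\sqrt n)$ for a fixed $a>0$. Then $K_T\sim t^2/2$ and

$$\frac{T/\eta+1/L}{\rho}\asymp t^2+te^{t^2/2}.$$

The expression in braces in (2) is therefore asymptotic to $t^2$. The left side of (2) is asymptotic to $ea\Gamma T$, and the right side to $\Gamma T$. Hence $a\ge1/e$.

**Lower bound in (i).** Put $M=\eta\sqrt n$ and $t=\sqrt{\log(e+M^2/L^2)}\ge1$, so that $t^2\psi=\min\{t^2,t/M\}$. Choose $T=\eta\min\{1,t/M\}$, which is at most $\sigma^2/2\le\sigma^2-\eta$. If $M<t$, then $t^2\le\log(e+t^2)$, which forces $t^2<2$. In all cases,

$$t^2\psi/2\le T/\eta\le t^2\psi.$$

We have $\zeta_T\le3$, and (6) gives $\Gamma_T\ge\alpha/(2\eta)$. The right side of (2) is thus at least $\alpha t^2\psi/12$. On the left side, $K_T\le2t^2/\sigma^2$. Since $M/L\le e^{t^2/2}$,

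$$\frac{T/\eta+1/L}{\psi}\le t^2+te^{t^2/2}\le2e^{t^2}.$$

If a valid rule has regret at most $a\psi$, then (2) implies

$$ea\bigl\{2/\sigma^2+1+\log(e+2/a)\bigr\}\ge\alpha/12.$$

This fails for a sufficiently small $a=c_\alpha>0$. $\square$

*Proof of Proposition 1.* It suffices to prove the lower bound for thresholds and the upper bound for mixtures.

Under $P_T$, linear risk is an affine function of retention beyond the anchor. Some safe threshold therefore rejects mass at most $T/\eta$. Lemma 2(b) and (2) then hold with $1/L$ replaced by zero, and the preceding argument applies with $t=1$.

For the upper bound, let $d=\sqrt{\pi/(2n)}$. If $d>\eta$, return the anchor. Otherwise, let $\widehat p$ and $\widehat\mu$ denote the empirical retention and linear risk of a mixture. Let $V_p$ and $V_\mu$ be their uniform errors over all mixtures. Integrating DKW gives $\mathbb EV_p\le d$. The identity $E-\alpha=(1-\alpha)E-\alpha(1-E)$ similarly gives $\mathbb EV_\mu\le d$.

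Choose a mixture maximizing $\widehat p-\widehat\mu^+/\eta$. It can be supported on the observed scores and $-\infty$. Replace it by the anchor with probability $\min\{1,(\widehat\mu^++d)/\eta\}$. The conditional risk is at most $\max\{V_\mu-d,-\eta\}=V_\mu-d$, so the rule is valid. If a mixture with nonpositive risk has retention $p$, the conditional retention of the rule is at least

$$p-2V_p-(V_\mu+d)/\eta.$$

The regret is therefore at most $4d/\eta$. $\square$

### A.5 Exchangeable Validity

*Proof of Theorem 4.* **Lower bound.** Fix $\eta'\in(\eta,\sigma^2)$ and put $\Gamma'=1/\eta'-1/\alpha$. Take the law $P_0$ of Appendix A.1 with $\beta=\eta'/\sigma^2$. Expectations in this part are under $P_0^N$. Let $Z=\sum_{i=1}^N(E_i-\alpha)$ and $\omega(z)=\min\{1,z^+/N^{1/4}\}$.

The law with density $\omega(Z)/\mathbb E\omega(Z)$ is exchangeable. The central limit theorem gives $\mathbb E\omega(Z)\to1/2$. The average anchor loss over the $N$ observations has mean $-\eta'$ and variance at most $1/N$. The reweighted law thus has anchor risk $-\eta'+O(N^{-1/2})$, which is at most $-\eta$ for large $n$.

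Put $Y=1-A(D_n,U_N)$. Validity under the reweighted law gives

$$\mathbb E[\omega(Z)(E_N-\alpha)Y]\ \ge\ \mathbb E[\omega(Z)(E_N-\alpha)]=\frac{\mathbb E[Z\omega(Z)]}{N}\sim\frac{\sigma}{\sqrt{2\pi n}}.$$

The last step uses $0\le Z^+-Z\omega(Z)\le N^{1/4}$ and $\mathbb EZ^+\sim\sigma\sqrt{N/(2\pi)}$.

Let $Z'=Z-(E_N-\alpha)$, which is a function of $D_n$. Then $|\omega(Z)-\omega(Z')|\le N^{-1/4}$. By (5), $\mathbb E[E_N-\alpha\mid D_n,U_N]\le1/\Gamma'$. Hence

$$\mathbb E[\omega(Z)(E_N-\alpha)Y]\le(1/\Gamma'+N^{-1/4})\,\mathbb EY.$$

Since $\mathbb EY=\operatorname{Reg}(A;P_0)$, we get $\liminf\sqrt{2\pi n}\,\mathfrak M_n^{\rm ex}\ge\sigma\Gamma'$. Let $\eta'\downarrow\eta$.

**Construction.** Put $s=n^{-1/4}$ and take $n$ large. For any sample, let $\widehat\mu_j$ be the empirical linear risk at $\lambda_j$. Draw $\tau$ uniformly from $[s,2s]$. The rule $A'$ abstains if $\widehat\mu_0>\tau-\eta$. Otherwise it sets $J=\max\{j:\widehat\mu_j\le\tau\}$. It then returns the anchor with probability $q=\widehat\mu_J^+/(\eta-2s)$, and $\lambda_J$ with the remaining probability.

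**Validity.** Fit $A'$ to all $N$ points. Its empirical risk is either zero or

$$(1-q)\widehat\mu_J+q\widehat\mu_0\le\widehat\mu_J^+-q(\eta-2s)=0.$$

Deleting one point changes each $\widehat\mu_j$ by at most $1/n$. Suppose $\tau$ is more than $1/n$ away from each of $\widehat\mu_0+\eta,\widehat\mu_0,\dots,\widehat\mu_L$. Then no deletion changes the abstention decision or $J$, and $q$ changes by at most $1/(n(\eta-2s))$.

Under any exchangeable law, $\mathcal R_n(A')$ is the expected average leave-one-out loss. Bounding that loss by one for the remaining values of $\tau$ gives

$$\mathcal R_n(A')\le b:=\frac{2(L+2)}{ns}+\frac1{n(\eta-2s)}=o(n^{-1/2}).$$

The final rule returns the anchor with independent probability $b/\eta$ and otherwise runs $A'$. Its risk is nonpositive whenever the margin holds. This step costs $o(n^{-1/2})$ in retention.

**Regret.** Sample i.i.d. from $P\in\mathcal Q_\eta$. By Hoeffding's inequality, except with probability $2e^{-2ns^2}$, the rule $A'$ does not abstain and $J\ge j^\star$. If $J>j^\star$, the conditional regret is at most $(1-p_0)(q-1/(2L))\le0$, because $q=O(s)=o(1/L)$. If $J=j^\star$, it is at most $(1-p_0)\widehat\mu_{j^\star}^+/(\eta-2s)$.

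Finally, $\widehat\mu_j=\mathbb E[X_j\mid D_n]$. Jensen's inequality and $\mu_{j^\star}\le0$ give

$$\mathbb E\,\widehat\mu_{j^\star}^+\le\mathbb E(X^0)^+\sim\frac{\sigma}{\sqrt{2\pi n}}.$$

Together with (1), this proves the upper bound uniformly over $\mathcal Q_\eta$. $\square$

### A.6 Estimated Margins

*Proof of Theorem 5.* **Lower bound.** Fix $0<a<1/e$. Put

$$T=\sigma\sqrt{\frac{\log n}{n}},\qquad \rho=\frac{a\sigma\Gamma}{\sqrt{n\log n}},\qquad B=K_T+\log\frac1\rho\sim\log n.$$

Lemma 2(c) gives a point $\mu\sim\sigma/\sqrt{n\log n}$ that does not depend on the rule. Since $y(T)\le1$, every rule with $y(0)\le\rho$ has $y(\mu)\le e\rho<\Gamma_T\mu$ for large $n$. By Lemma 2(a), such a rule has positive risk at $P_\mu$.

Thus, when $H$ is drawn from $P_\mu$, the event $\{\operatorname{Reg}(A_H;P_0)\le\rho\}$ has probability at most $\delta$. By Pinsker's inequality, the total variation distance between $P_0^m$ and $P_\mu^m$ is $O(\mu\sqrt m)=o(1)$. The event therefore has probability at most $\delta+o(1)$ under $P_0$. Regret at $P_0$ is always nonnegative, so its mean is at least $(1-\delta-o(1))\rho$. Let $a\uparrow1/e$.

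**Upper bound.** Fix $\delta'\in(0,\delta)$. With probability $\delta-\delta'$, determined by the seed, accept everything. This branch has nonpositive regret. Otherwise, compute the empirical anchor risk $\widehat\mu_0$ on $H$ and set

$$\widehat\eta=\min\Bigl\{\sigma^2,\ -\widehat\mu_0-\sqrt{\log(1/\delta')/(2m)}\Bigr\}.$$

Abstain if $\widehat\eta\le0$, and otherwise run the rule of Section 3.3 at margin $\widehat\eta$. Hoeffding's inequality gives $\Pr(\mu_0\le-\widehat\eta)\ge1-\delta'$ for every $P$. By Theorem 2, the pipeline is $\delta$-certified.

Fix $\varepsilon\in(0,1)$ and $P\in\mathcal Q_\eta$. For large $n$,

$$\Pr\{\widehat\eta<(1-\varepsilon)\eta\}\le e^{-m\varepsilon^2\eta^2/2}=o(1/n).$$

Outside this event, Theorem 2, Lemma 1 and (1) bound the regret of the second branch by

$$\frac{(1+o(1))\,\sigma\Gamma}{(1-\varepsilon)\,e\sqrt{n\log n}},$$

uniformly in $P$ and $\widehat\eta$. That branch has probability $1-\delta+\delta'$. Let $\varepsilon,\delta'\downarrow0$. $\square$

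### A.7 Existing Rules

*Proof of Proposition 2.* (i) An SC-LEC design with radius $h$ never goes beyond the $h$th calibration score above the anchor. By rank symmetry, it accepts a test point outside the anchor with probability at most $h/N$. The SC-D condition implies $(1-\alpha)h\le N\eta$. The SC-S conditions imply $\max\{\alpha,1-\alpha\}h\le c<N\eta$, where $c$ is the buffer (Wang et al., 2026a, Theorems 3 and 4). In either case, retention is at most

$$\frac\eta\alpha+\frac{\eta}{1-\alpha}=\frac{\eta}{\sigma^2}.$$

(ii) The prefix stops before the first outside rank $k$ at which $(1-\alpha)k$ exceeds $N\eta$ plus the number of correct outside labels already read. Since $\eta/(1-\alpha)<\alpha$, the first $\lfloor N\eta/(1-\alpha)\rfloor+1$ outside observations are all errors with probability tending to one. On this event the prefix stops at rank $\lfloor N\eta/(1-\alpha)\rfloor$, and the bound in (i) applies.

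(iii) Lengthen the error band in (4) by a small $\varepsilon>0$. The new law remains in $\mathcal P_\eta$, and every threshold with retention above $\eta/\sigma^2$ is now unsafe. The rule returns such a threshold with probability at most $\delta$. The two sample laws differ by at most $n\varepsilon$ in total variation, so letting $\varepsilon\downarrow0$ gives the same probability bound under (4). With probability at least $1-\delta$, the rule therefore rejects mass at least $1-\eta/\sigma^2$. $\square$
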